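# When Distant Clips Are Easier: The Exact Limits of Hierarchical Consistency in Untrimmed Videos

Claude

*Autonomous unpublished manuscript*

## Abstract

Untrimmed videos supply positive pairs at every time scale, and methods such as HiCo treat the time span of a pair as a measure of its difficulty. We ask how much of this ordering is forced. We study the favorable case of reversible videos, in which the autocorrelation of every feature decays monotonically. Even there, the optimal values of both HiCo losses can fall each time the sampling window grows. We then determine what survives. When difficulty is measured by conditional entropy, widening the window can at most halve it, and in the limit this is the only constraint, for any number of windows. In particular, nearby clips can be almost independent while distant clips share almost half their entropy. We also characterize the smooth $f$-informations that always respect the ordering; among Rényi divergences of finite positive order, these are exactly the orders $2,3,\dots$. Finally, we find the largest reversal on $n$ clip types. It is $(1+o(1))\sqrt{n/8}$ for total variation, and $\Theta(\sqrt n/\log n)$ for mutual information when each type has probability at least $1/n$.

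## 1. Introduction

Self-supervised video learning depends on how positive pairs are chosen. The HiCo framework of Qing et al. [1] uses two kinds. *Visually consistent* pairs lie within a short window and train a contrastive loss. *Topically consistent* pairs lie anywhere in one video and train a same-video classifier. Its Gradual Sampling widens the window during training, in order to move from easy pairs to hard ones.

This design raises a basic question: **is a pair from a wider window really harder to recognize, and if not, how much easier can it be?**

Periodic motion would give an uninteresting counterexample, since a loop returns to its first frame. We therefore consider videos in which, for every encoder, average similarity is nonincreasing in the time span. If the clips themselves formed a Markov chain, data processing would order the pairs by their lag. But a clip shows only part of the state of a video, and that argument is unavailable.

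A small example shows what can go wrong. Draw two actors $a_1,a_2$ and two places $b_1,b_2$ independently. Each scene cuts rapidly between the actors, who swap places between scenes.

| | First clip | Second clip |
|---|---|---|
| Scene 1 | $(a_1,b_1)$ | $(a_2,b_2)$ |
| Scene 2 | $(a_1,b_2)$ | $(a_2,b_1)$ |

Two random clips of one scene have nothing in common half of the time. Two random clips of the whole video have nothing in common only a quarter of the time. Section 4 shows that this already reverses the contrastive loss at HiCo's own temperature, batch size and embedding dimension.

We determine the full extent of this effect: which difficulty profiles occur, which measures of dependence are immune, and how large the reversal can be on a finite alphabet.

## 2. Related Works

**Choosing positive pairs.** CVRL [2] favors short temporal intervals, and Tian et al. [3] relate the quality of views to their mutual information. Mahmood et al. [6] study empirically how record length and supervision span affect learned invariance. The analysis in [1] assumes that wider windows produce noisier gradients and derives optimization bounds. Our subject is the best loss attainable at each window. Two objectives turn out to be correctly ordered: the infinite-batch loss of Wang and Isola [4] and the spectral loss of HaoChen et al. [5].

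**Mutual information across time.** The closest work is by Lin and Tegmark [7]. They obtain asymptotic decay rates for hidden Markov and hierarchical sequences, using $\chi^2$-information as a proxy. Shen [8] gives a periodic example without decay. Gerencsér and Harangi [9] bound normalized mutual information at a given distance for factors of i.i.d. on trees. These results concern decay. To our knowledge, the constraints between different time scales of a reversible or hierarchical source have not been determined before.

**Information distances.** Jakobsen [10] showed that mutual information matrices need not be positive semidefinite. Hutter [11] realized $K_{3,3}$ by information distances, and Hou [12] realized complete bipartite graphs. Lemma 2 is a tool of the same kind, built on the classical spinor module [13]. As in [11], we combine extreme patterns by taking independent copies.

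**Positivity preservers.** Our characterization of $f$-informations uses Schoenberg's theorem [14] and the Vandermonde argument of Horn and Loewner [15]. The special role of integer orders parallels that of integer Hadamard powers [16].

## 3. The Difficulty of Hierarchical Consistency

A **reversible video** is a process $X_t=\varphi(S_t)$, where $S_t$ is a stationary, reversible, continuous-time Markov chain on a finite set. The chain may be reducible, and its communicating classes play the role of topics. Let $\pi$ be the law of a clip, restricted to its support. Logarithms are natural.

For a window $\delta>0$, let $P_\delta$ be the law of $(X,X^+)=(X_0,X_{\delta U})$, with $U$ uniform on $[0,1]$ and independent of the video. Topical pairs have law $P_\infty=\lim_{\delta\to\infty}P_\delta$. For every encoder $z$, the mean similarity $\mathrm E\langle z(X),z(X^+)\rangle$ is nonincreasing in $\delta$; see (A1).

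### 3.1. Visual Consistency

The optimal contrastive loss is

$$
\mathcal L_{\rm CL}(\delta)=\inf_z\mathrm E\log\Big(1+\sum_{i=1}^K e^{\langle z(X),\,z(X_i^-)-z(X^+)\rangle/\tau}\Big).
$$

The infimum is over maps from clips to unit vectors of any dimension. The negatives each have law $\pi$ and are jointly independent of $(X,X^+)$. They may depend on one another, as HiCo's $K=3(N-1)$ negatives do in a batch of $N$ videos. The chance level is $\log(1+K)$.

### 3.2. Topical Consistency

Let $\mathcal F(p)=-(1-p)^\gamma\log p$ be the focal loss. With positives from $P_\delta$, the optimal class-balanced loss of a pair classifier $M$, valued in $(0,1)$, is

$$
\mathcal L_{\rm TP}(\delta)=\inf_M\ \mathrm E\,\mathcal F(M(X,X^+))+\mathrm E\,\mathcal F(1-M(X,X_1^-)).
$$

Its chance level is the loss of the best constant $M$.

We also use the entropy $H=H(X)$ and the quantities

$$
D(\delta)=H(X^+\mid X),\qquad I(\delta)=H-D(\delta),\qquad T(\delta)=\|P_\delta-\pi\otimes\pi\|_{\rm TV}.
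$$

Here $D$ is the optimal log loss for predicting one clip from the other, and $(1+T)/2$ is the best balanced accuracy of a pair classifier. More generally, the $f$-information is

$$
I_f(\delta)=\sum_{x,y}\pi_x\pi_y\,f\Big(\frac{P_\delta(x,y)}{\pi_x\pi_y}\Big).
$$

### 3.3. Gradual Sampling

A schedule is an increasing sequence of positive windows. HiCo uses $\delta_j=j\Delta/L$ over $L$ epochs.

**Theoretical analysis.** The following summarizes our results. The formal statement and all proofs are in the Appendix.

**Theorem 1 (Informal).** *For reversible videos:*

1. *Every schedule runs strictly from hard to easy on some video, for both losses, when the temperature is small. Visual pairs can stay near chance while topical pairs have nearly zero loss.*
2. *We always have $D(\delta')\ge D(\delta)/2$ for $\delta<\delta'$. Every normalized profile obeying this rule is approached by some video and schedule.*
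3. *$I_f$ always respects the ordering exactly when $f$ is entire and its Taylor coefficients at $1$ are nonnegative from order two on.*
4. *On $n$ clip types, widening the window can multiply $T$ by about $\sqrt{n/8}$, and no more. If each type has probability at least $1/n$, the largest factor for $I$ has order $\sqrt n/\log n$.*

Result (1) shows that monotone similarity does not guarantee monotone difficulty. Result (2) gives the exact replacement. For example, $D/H$ can alternate between nearly $1$ and nearly $1/2$ any number of times.

Result (3) identifies objectives for which the intended ordering is a theorem. One is the spectral contrastive loss, whose unrestricted optimum is $-I_f$ for $f(t)=t^2$. Every nonaffine $f$ in this class grows at least quadratically, which excludes Shannon, Jensen–Shannon and Hellinger information.

## 4. An Example at HiCo's Hyperparameters

**Setting.** Take the video of Section 1, with actors and places uniform in $\{\pm1\}^{64}$. Use $\tau=0.1$ and $N=1024$, as in [1], so that $K=3069$. By Lemma 1, same-scene pairs are limits of short-window pairs of reversible videos whose topical pairs are the same-video pairs.

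| Pairs | Identical | Half shared | Independent | Best accuracy (within $2^{-63}$) | $\mathcal L_{\rm CL}$ |
|---|---|---|---|---|---|
| Same scene | 1/2 | 0 | 1/2 | 75% | $>4.01$ |
| Same video | 1/4 | 1/2 | 1/4 | 87.5% | $<3.89$ |

**Visual pairs.** When the positive is independent of the anchor, every exponent in the loss has mean zero. Jensen's inequality then gives a conditional loss of at least $\log(1+K)$. So every encoder has loss at least $\frac12\log 3070>4.01$.

**Topical pairs.** Use the 128-dimensional encoder $z(x)=x/\sqrt{128}$. For any anchor, a negative's cosine $s^-$ satisfies

$$
\mathrm Ee^{10s^-}=\cosh(10/128)^{128}\le e^{25/64}.
$$

Put $\kappa=3069e^{25/64}$. By concavity, the expected loss given the positive cosine $s$ is at most

$$
\log(1+\kappa e^{-10s})\le\min\{\kappa e^{-10s},\ \log\kappa-10s+e^{10s}/\kappa\}.
$$

Identical pairs have $s=1$. Half-shared pairs have $\mathrm Es=1/2$ and $\mathrm Ee^{10s}\le e^{5+25/128}$. Independent pairs have $\mathrm Es=0$ and $\mathrm Ee^{10s}\le e^{25/64}$. The three conditional losses are therefore at most $0.206$, $3.460$ and $8.421$. Their weighted average is below $3.89$.

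## 5. Discussions

**Limitations.** These are worst-case results about population optima, without augmentations. They do not say how often reversal occurs in real footage, and they do not contradict the experiments or the gradient-variance analysis of [1]. Result (2) ranges over all schedules; one fixed schedule may impose further constraints. For a cosine head, reversal is a finite-batch effect. At fixed temperature with infinitely many independent negatives, the loss depends on $\delta$ only through mean similarity [4].

**Conclusion.** In a reversible video, temporal distance orders pairs by average similarity and by spectral loss. It need not order them by either HiCo loss. For conditional entropy, it guarantees exactly a factor of two.

# Appendix

## A. Theoretical Analysis of the Window Ordering

We first collect the tools, then state the formal theorem and prove its parts in order.

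### A.1. Preliminary

Write $A\preceq B$ when $B-A$ is positive semidefinite (PSD). Diagonalizing the generator of $S_t$ gives

$$
\Pr(X_0=x,X_t=y)=\pi_x\pi_y+\sum_i e^{-\lambda_it}u_i(x)u_i(y),
$$

with real vectors $u_i$ and rates $\lambda_i\ge0$. Averaging over the window replaces $e^{-\lambda_it}$ by $\omega(\lambda_i\delta)$, where $\omega(s)=(1-e^{-s})/s$ decreases strictly from $\omega(0)=1$ to $0$. Hence

$$
\pi\pi^\top\preceq P_{\delta'}\preceq P_\delta\qquad(0<\delta<\delta'\le\infty).\tag{A1}
$$

Equivalently, $G_\delta(x,y)=P_\delta(x,y)/(\pi_x\pi_y)-1$ satisfies $0\preceq G_{\delta'}\preceq G_\delta$.

A **hierarchy** consists of a finite probability space, a map from its points to clips, and partitions $\mathcal P_1,\dots,\mathcal P_L$, each refining the next. Let $Q_j$ be the law of two clips drawn independently from one random cell of $\mathcal P_j$. We write $I(Q_j)$, $T(Q_j)$ and $I_f(Q_j)$ for the corresponding quantities.

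**Lemma 1.** *For every hierarchy there is a sequence of reversible videos, all with its clip law, and windows $\delta_1<\dots<\delta_L$ such that $P_{\delta_j}\to Q_j$ for each $j$. Moreover, $P_\infty=Q_L$.*

*Proof.* At the rings of a Poisson clock of rate $\lambda_j$, resample the state within its cell of $\mathcal P_j$. The generator is $\sum_j\lambda_j(\Pi_j-\mathrm{Id})$, where $\Pi_j$ is conditional expectation. It is self-adjoint, so the chain is reversible.

Since $\Pi_i\Pi_j=\Pi_{\max(i,j)}$, the pair has law $Q_j$ given that $j$ is the largest index whose clock rang between its clips. Take $\lambda_j=\rho^{1-2j}$ and $\delta_j=\rho^{2j}$. At window $\delta_j$, that event has probability tending to one as $\rho\to\infty$. Clock $L$ eventually rings, so $P_\infty=Q_L$. ∎

**Lemma 2.** *Let $q$ be a power of two. For $w=(a,b)\in\mathbb F_q^N\times\mathbb F_q^N$, put $\beta(w)=\sum_ia_ib_i$. There are random variables $Y_w$, each uniform on the same set and of entropy $H=2^N\log q$, such that:*

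- *if $\beta(w-w')\ne0$, then $Y_w$ and $Y_{w'}$ are independent;*
- *if $\beta(w-w')=0$ and $a\ne a'$, then $H(Y_w\mid Y_{w'})=H/2$.*

*Consequently, the vertices of any finite graph carry such variables, with conditional entropy $H/2$ across edges and independence across distinct nonadjacent vertices.*

*Proof.* Let $\Lambda=\mathbb F_q[x_1,\dots,x_N]/(x_1^2,\dots,x_N^2)$, of dimension $2^N$. Multiplication by $x_i$ and differentiation $\partial_i$ are operators on $\Lambda$ with square zero. They all commute, except that $x_i\partial_i+\partial_ix_i=\mathrm{Id}$. In characteristic two, $\Gamma(w)=\sum_i(a_ix_i+b_i\partial_i)$ therefore satisfies

$$
\Gamma(w)^2=\beta(w)\,\mathrm{Id},\qquad \Gamma(w)\partial_i+\partial_i\Gamma(w)=a_i\,\mathrm{Id}.
$$

If $\beta(w)\ne0$, then $\Gamma(w)$ is invertible. If $\beta(w)=0$ and $a\ne0$, the first identity gives rank at most $2^{N-1}$ and the second gives rank at least $2^{N-1}$.

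Let $R,S$ be independent and uniform in $\Lambda$, and set $Y_w=R+\Gamma(w)S$. Then $Y_{w'}$ is uniform and independent of $S$, and $Y_w=Y_{w'}+\Gamma(w-w')S$. So

$$
H(Y_w\mid Y_{w'})=\operatorname{rank}\Gamma(w-w')\cdot\log q,
$$

which proves both cases.

For a graph on $[N]$, take $w_v=(\mathbf e_v,b_v)$, where $b_v$ indicates the non-neighbors $u<v$ of $v$. For $u<v$ we get $\beta(w_v-w_u)=-b_v(u)$, as required. ∎

We use three classical results.

- **Schoenberg [14].** If a continuous $F:\mathbb R\to\mathbb R$, applied entrywise, preserves real PSD matrices of every size, then $F$ is an everywhere convergent power series with nonnegative coefficients. (Apply the original theorem on $[-1,1]$ to each dilate of $F$.)
- **Pringsheim.** A power series with nonnegative coefficients and radius of convergence $R\in(0,\infty)$ is singular at $R$.
- **Paley [17].** For each prime $p\equiv1\pmod4$, there is a symmetric orthogonal matrix of order $p+1$ with zero diagonal and all other entries $\pm p^{-1/2}$.

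### A.2. Theoretical Analysis

**Theorem 2 (Formal Version of Theorem 1).** *All videos below are reversible.*

**(1)** *Fix $0<\delta_1<\dots<\delta_L<\delta_{L+1}=\infty$, $K\ge1$, $\gamma\ge0$ and $\varepsilon>0$. For every sufficiently small $\tau$, there is a video on which $\mathcal L_{\rm CL}(\delta_j)$ and $\mathcal L_{\rm TP}(\delta_j)$ strictly decrease in $j$. Both are within $\varepsilon$ of chance for $j\le L$, and below $\varepsilon$ for $j=L+1$.*

**(2)** *Over all videos with $H>0$ and all $0<\delta_1<\dots<\delta_L\le\infty$, the closure of the set of vectors $(D(\delta_j)/H)_{j\le L}$ is*

$$
\mathcal R_L=\{d\in[0,1]^L:\ d_j\le2d_k\text{ whenever }j<k\}.
$$

*In particular, $I(\infty)\le(H+I(\delta))/2$. For every $\varepsilon>0$, some video with $H\ge1/\varepsilon$ and some window $\delta$ satisfy $I(\delta)\le\varepsilon$ and $I(\infty)\ge(\frac12-\varepsilon)H$.*

**(3)** *Let $f$ be continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$. Then $I_f$ is nonincreasing in $\delta$ for every video if and only if*

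$$
f(t)=\sum_{k\ge0}c_k(t-1)^k\quad\text{for all }t\ge0,\qquad\text{with }c_k\ge0\text{ for }k\ge2.
$$

**(4)** *Let $\delta<\delta'$ and $n\ge2$. On at most $n$ clip types,*

$$
T(\delta')\le\Big(\tfrac12+\sqrt{n/8}\Big)T(\delta),
$$

*and the best factor is $(1+o(1))\sqrt{n/8}$. If $\min_x\pi_x\ge1/n$, then*

$$
I(\delta')\le\frac{8\sqrt n}{\log n}\,I(\delta),
$$

*and for large $n$ the constant $8$ cannot be replaced by $1/4$.*

#### A.2.1. Proof of Theorem 2 (1)

**The video.** Take $m$ scenes with $r$ positions each, and put $V=[m]\times[r]$. Let $\mathcal E$ be the set of unordered pairs of positions in different scenes, and let $k=|\mathcal E|$. Draw strings $Y_v\in[q]^{\mathcal E}$, for $v\in V$, uniformly subject to

$$
Y_u(e)=Y_v(e)\qquad\text{for each }e=\{u,v\}\in\mathcal E.
$$

Each $Y_v$ is uniform. Distinct positions of one scene carry independent strings. All other pairs of strings agree in at least one coordinate.

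The state is $(Y,v)$ and the clip is $Y_v$. Keep $Y$ fixed in time. Resample $v$ within its scene at rate $\rho$, and within $V$ at rate $\lambda$.

Let $A$ be the event that the pair uses distinct positions of one scene. It is independent of $Y$. Writing $\Pr(A)=1-\theta_\delta$, we have

$$
1-\theta_\delta=\Big(1-\frac1r\Big)\Big[\omega(\lambda\delta)-\omega((\lambda+\rho)\delta)+\frac{1-\omega(\lambda\delta)}m\Big].
$$

As $r,\rho\to\infty$, $\theta_\delta$ tends to $(1-1/m)(1-\omega(\lambda\delta))$. Choose $m$ large, then $\lambda$ small, then $r$ and $\rho$ large. The numbers $\theta_{\delta_j}$ are then strictly increasing, as close to $0$ as desired for $j\le L$, and as close to $1$ as desired for $j=L+1$. They do not depend on $q$.

**Contrastive loss.** Given $A$, the pair has law $\pi\otimes\pi$. Jensen's inequality, as in Section 4, gives

$$
\mathcal L_{\rm CL}(\delta)\ge(1-\theta_\delta)\log(1+K).
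$$

For an upper bound, concatenate the one-hot codes of the $k$ coordinates and normalize. The cosine of two clips is the fraction of coordinates on which they agree. Outside $A$, the positive cosine is at least $1/k$. All negative cosines vanish except with probability at most $Kk/q$. Thus

$$
\mathcal L_{\rm CL}(\delta)\le(1-\theta_\delta)\log(1+K)+Ke^{-1/(k\tau)}+\frac{Kk}q\Big(\log(1+K)+\frac1\tau\Big).
$$

**Topical loss.** Define

$$
\psi(\theta)=\min_{0<p<1}\big[(1-\theta)\mathcal F(p)+\mathcal F(1-p)\big],\qquad0\le\theta<1.
$$

The minimum is attained and $\mathcal F>0$ on $(0,1)$, so $\psi$ is strictly decreasing. It tends to the chance level $\psi(0)$ as $\theta\to0$, because $\psi(\theta)\ge(1-\theta)\psi(0)$. Taking $p=1-\theta$ shows that it tends to $0$ as $\theta\to1$.

Since $P_\delta\ge(1-\theta_\delta)\,\pi\otimes\pi$ entrywise, $\mathcal L_{\rm TP}(\delta)\ge\psi(\theta_\delta)$. Now let $M=1-1/q$ on pairs that agree somewhere, and let $M$ be the minimizing $p$ elsewhere. This gives

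$$
\mathcal L_{\rm TP}(\delta)\le\psi(\theta_\delta)+\mathcal F(1-1/q)+\frac kq\log q.
$$

Take $\tau$ small and then $q$ large. All error terms fall below $\varepsilon/2$ and below the finitely many gaps between consecutive main terms. ∎

#### A.2.2. Proof of Theorem 2 (2)

**Necessity.** Let $\delta<\delta'<\infty$. From one stationary state, run three conditionally independent copies of the chain for times

$$
\delta U/2,\qquad\delta U/2,\qquad(\delta'-\delta/2)U.
$$

Call the resulting clips $Z_1,Z_2,Z_3$. By reversibility and the Markov property, $(Z_1,Z_2)$ has law $P_\delta$, while $(Z_1,Z_3)$ and $(Z_3,Z_2)$ have law $P_{\delta'}$. The triangle inequality for conditional entropy gives

$$
D(\delta)=H(Z_2\mid Z_1)\le H(Z_3\mid Z_1)+H(Z_2\mid Z_3)=2D(\delta').
$$

The case $\delta'=\infty$ follows by continuity, and $0\le D\le H$ always holds.

**Reduction to patterns.** Call $h\in\{0,\frac12,1\}^L$ a *pattern* if its zeros form an initial segment. We claim that every $d\in\mathcal R_L$ is a convex combination of patterns.

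Put $s_j=\max_{i\le j}d_i$. This sequence is nondecreasing, and $s_j/2\le d_j\le s_j$. Choose random $W_j\in\{\frac12,1\}$ with $s_j\mathrm EW_j=d_j$, and an independent uniform $U\in[0,1]$. Then $h_j=\mathbf 1[U<s_j]W_j$ is a random pattern with mean $d$.

**Realizing the patterns.** Let $V=[r]^L$. Write $\ell(u,v)$ for the largest index at which $u$ and $v$ differ, with $\ell(v,v)=0$ and $h_0=0$. For each pattern we construct variables $(Y_v)_{v\in V}$, uniform on a common set of at least two elements, such that

$$
H(Y_v\mid Y_u)=h_{\ell(u,v)}\,H(Y_v).\tag{A2}
$$

If $h=0$, take all variables equal. Otherwise let $i$ be the first nonzero index. Apply Lemma 2 to the graph on suffixes $(v_i,\dots,v_L)$, joining two suffixes when $h_{\ell(u,v)}=\frac12$. Let $Y_v$ be the variable attached to the suffix of $v$. This gives (A2).

Now concatenate independent copies of these families. Choose the multiplicities so that their shares of the total entropy approximate the convex weights of $d$. We obtain (A2) with $h$ replaced by a vector $\tilde d$ arbitrarily close to $d$. Further repetition makes $H=H(Y_v)$ arbitrarily large while $r$ stays fixed.

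**The hierarchy.** Take the state $(Y,v)$, with $v$ uniform and independent of $Y$, and the clip $Y_v$. Cells of $\mathcal P_j$ fix $Y$ and $v_{j+1},\dots,v_L$.

Under $Q_j$, the two positions $u,v$ are independent of $Y$, and $\ell(u,v)=j$ with probability $1-1/r$. Revealing them lowers conditional entropy by at most $2\log|V|$. Hence

$$
\Big|\frac{H(X^+\mid X)}H-\tilde d_j\Big|\le\frac1r+\frac{2L\log r}H.
$$

Choose $r$ large and then $H$ large. Lemma 1 places $d$ in the closure.

**Almost independent visual pairs.** Apply Lemma 2 with $N=2m$ and basis $\mathbf e_1,\mathbf e_1',\dots,\mathbf e_m,\mathbf e_m'$. For $i\in[m]$ and $t\in\mathbb F_q$, set

$$
w_{i,t}=(\mathbf e_i+t\mathbf e_i',\ t^2\mathbf e_i+t\mathbf e_i').
$$

Then $\beta(w_{i,t})=2t^2=0$ and $\beta(w_{i,t}-w_{i,t'})=(t-t')^2$. For $i\ne i'$ the supports are disjoint, so $\beta(w_{i,t}-w_{i',t'})=0$ and the first components differ.

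Use the clip $Y_{w_{i,t}}$, with $i,t$ uniform. Let level one fix $(Y,i)$ and level two fix $Y$. Here $H=4^m\log q$.

Under $Q_1$, the clips are identical when $t=t'$ and independent otherwise. Convexity of relative entropy gives $I(Q_1)\le H/q$. Under $Q_2$, we have $i\ne i'$ with probability $1-1/m$. Revealing the positions gives

$$
\frac{I(Q_2)}H\ge\frac12-\frac1{2m}-\frac{2\log(mq)}{4^m\log q}.
$$

Choose $m$ large, then $q$ large, and apply Lemma 1. ∎

#### A.2.3. Proof of Theorem 2 (3)

**Sufficiency.** Write $G=G_\delta$ and $G'=G_{\delta'}$. By (A1) and the Schur product theorem,

$$
G^{\circ k}-G'^{\circ k}=(G-G')\circ\sum_{i=0}^{k-1}G^{\circ i}\circ G'^{\circ(k-1-i)}\succeq0.
$$

So $\pi^\top G_\delta^{\circ k}\pi$ is nonincreasing in $\delta$, and it is constant for $k=0,1$. Multiply by $c_k$ and sum.

**Necessity.** Suppose that $I_f$ is always nonincreasing. By Lemma 1, $I_f(Q_1)\ge I_f(Q_2)$ for every hierarchy. Put $g=f'-f'(1)$. We first show that

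$$
\big(g(\mathrm E\xi_i\xi_j)\big)_{i,j\le m}\succeq0\tag{A3}
$$

whenever $\xi_1,\dots,\xi_m$ are positive, square-integrable and of mean one. Approximating by conditional expectations on finite partitions, we may assume that $\xi$ takes finitely many values.

Fix $v\in\mathbb R^m$. On the alphabet $\{0,\dots,m\}$, put

$$
\nu_\xi=\Big(1-\eta\sum_i\xi_i,\ \eta\xi_1,\dots,\eta\xi_m\Big),\qquad\tilde v=\Big(-\sum_iv_i,\ v_1,\dots,v_m\Big).
$$

Let $\sigma$ be an independent uniform sign. For small $\eta>0$ and then small $s>0$, draw the clip from the probability vector $\nu_\xi+\sigma\sqrt s\,\tilde v$. Let level one fix $(\xi,\sigma)$ and level two fix $\xi$.

Then $Q_1=Q_2+s\tilde v\tilde v^\top$, and neither $Q_2$ nor $\pi$ depends on $s$. Differentiate $I_f(Q_1)\ge I_f(Q_2)$ at $s=0$. Since $\sum_x\tilde v_x=0$, we obtain

$$
\sum_{x,y}\tilde v_x\tilde v_y\,g\Big(\frac{Q_2(x,y)}{\pi_x\pi_y}\Big)\ge0.
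$$

For $x,y\ge1$, the argument of $g$ is $\mathrm E\xi_x\xi_y$. All other arguments tend to $1$ as $\eta\to0$, and $g(1)=0$. This proves (A3).

Next let $A$ be any PSD matrix. Take $Z\sim\mathcal N(0,A)$ and $\xi_i=\exp(Z_i-A_{ii}/2)$, so that $\mathrm E\xi_i\xi_j=e^{A_{ij}}$. By (A3) and Schoenberg's theorem, $u\mapsto g(e^u)$ is entire. Thus $g$ is real-analytic on $(0,\infty)$.

Write $g(1+u)=\sum_{l\ge1}g_lu^l$ near zero, and fix $k\ge1$. The matrix $(i^l)_{1\le i,l\le k}$ is invertible. So there is $v\in\mathbb R^k$ with $\sum_iv_ii^l=0$ for $1\le l<k$ and $\sum_iv_ii^k=1$. Apply (A3) to $\xi_i=1+\sigma\sqrt s\,i$, for small $s$:

$$
0\le\sum_{l\ge1}g_ls^l\Big(\sum_iv_ii^l\Big)^2=g_ks^k+O(s^{k+1}).
$$

Hence every $g_k\ge0$.

If this series had finite radius $R$, it would agree with $g(1+u)$ on $[0,R)$ and so extend analytically past $R$. That contradicts Pringsheim's theorem. The series is therefore entire, and it equals $g(1+u)$ for all $u>-1$. Integration, and continuity of $f$ at $0$, give the stated form. ∎

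**Remark.** Apply this to $t^\alpha$ for $\alpha>1$, to $-t^\alpha$ for $0<\alpha<1$, and to $t\log t$. For $0<\alpha<\infty$, the order-$\alpha$ Rényi divergence of $P_\delta$ from $\pi\otimes\pi$ is always nonincreasing exactly when $\alpha\in\{2,3,\dots\}$.

#### A.2.4. Proof of Theorem 2 (4)

**Total variation, upper bound.** Let $C=P_\delta-\pi\pi^\top$ and $C'=P_{\delta'}-\pi\pi^\top$, so that $0\preceq C'\preceq C$. Put $r_x=\sum_y|C_{xy}|$. If $r_x=0$, row $x$ vanishes in both matrices, and we delete that index.

With $R=\operatorname{diag}(r)$, diagonal dominance gives $C\preceq R$. So $W=R^{-1/2}CR^{-1/2}$ and $W'=R^{-1/2}C'R^{-1/2}$ satisfy $0\preceq W'\preceq W\preceq\mathrm{Id}$. The rows of $C$ sum to zero, so $C_{xx}\le r_x/2$ and $\operatorname{tr}W\le n/2$. Therefore

$$
\|W'-W/2\|_F^2=\tfrac14\operatorname{tr}W^2-\operatorname{tr}\big(W'(W-W')\big)\le\tfrac14\operatorname{tr}W\le n/8.
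$$

By Cauchy–Schwarz,

$$
\sum_{x,y}|C'_{xy}-C_{xy}/2|=\sum_{x,y}\sqrt{r_xr_y}\,|W'_{xy}-W_{xy}/2|\le\sqrt{n/8}\sum_xr_x.
$$

Since $\sum_xr_x=2T(\delta)$, the triangle inequality gives the bound.

**Total variation, lower bound.** Let $O$ be Paley's matrix of order $p+1$, and let $E=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. The matrices $C_\pm=\frac12(\mathrm{Id}\pm O)\otimes E$ are PSD with zero row sums.

Summing their scaled eigenvectors with independent random signs gives independent, centered, finitely supported vectors $\zeta_\pm$ with covariances $C_\pm$ and coordinate sum zero. Let $\pi$ be uniform on $2(p+1)$ symbols, and draw the clip from $\pi+s(\zeta_++\zeta_-)$ for small $s>0$. Level one fixes both vectors, and level two fixes $\zeta_+$. Then

$$
Q_1-\pi\pi^\top=s^2\,\mathrm{Id}\otimes E,\qquad Q_2-\pi\pi^\top=s^2C_+,\qquad\frac{T(Q_2)}{T(Q_1)}=\frac{1+\sqrt p}2.
$$

By the prime number theorem in arithmetic progressions, we may take $2(p+1)\le n$ with $p\sim n/2$. Lemma 1 completes this case.

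**Mutual information, upper bound.** Let $\phi(u)=(1+u)\log(1+u)-u$ on $[-1,\infty)$. Then $\phi\ge0$ and $I(\delta)=\sum\pi_x\pi_y\phi(G_\delta(x,y))$. The inequalities $\log(1+u)\le u$ and, for $u\ge0$, $\phi'(u)=\log(1+u)\le\sqrt u$ give

$$
\phi(u)\le\min\{u^2,|u|^{3/2}\}.
$$

Write $G=G_\delta$ and $G'=G_{\delta'}$, and put $A_{xy}=\phi(G'_{xy})/G'_{xy}$, with $0/0=0$. Each row of $G'$ has $\pi$-mean zero and entries at least $-1$. It follows that

$$
\sum_{x,y}\pi_x\pi_yA_{xy}^2\le I(\delta'),\qquad\sum_y\pi_yA_{xy}^2\le\sum_y\pi_y|G'_{xy}|\le2.
$$

Let a hat denote multiplication of each entry by $\sqrt{\pi_x\pi_y}$. Define $B$ by letting $\hat B$ be the positive spectral part of $\hat A$. By (A1),

$$
I(\delta')=\operatorname{tr}(\hat A\hat G')\le\operatorname{tr}(\hat B\hat G')\le\operatorname{tr}(\hat B\hat G)=\sum_{x,y}\pi_x\pi_yB_{xy}G_{xy}.\tag{A4}
$$

We also have $\sum\pi_x\pi_yB_{xy}^2\le\|\hat A\|_F^2\le I(\delta')$, and

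$$
(\pi_xB_{xx})^2\le(\hat B^2)_{xx}\le(\hat A^2)_{xx}\le2\pi_x.
$$

As $B$ is PSD, all its entries have absolute value at most $M=\sqrt{2n}$.

The convex conjugate of $\phi$ is $e^s-1-s\le s^2e^{|s|}/2$. Take $\kappa=2M/\log M$. For $|b|\le M$, Young's inequality gives

$$
bu\le\kappa\phi(u)+\frac{e^{M/\kappa}}{2\kappa}b^2=\kappa\phi(u)+\frac{\log M}{4\sqrt M}b^2\le\kappa\phi(u)+\frac{b^2}4.
$$

Substituting in (A4) yields $I(\delta')\le\kappa I(\delta)+I(\delta')/4$. Finally, $4\kappa/3\le8\sqrt n/\log n$.

**Mutual information, lower bound.** Take an odd prime $p\le\sqrt n$ with $p\sim\sqrt n$. The state $(a,b,x)$ is uniform in $\mathbb F_p^3$, and the clip is the point $(x,ax+b)$, which is uniform in $\mathbb F_p^2$. Level one fixes the line $(a,b)$. Level two fixes its orbit under the involution $(a,b)\mapsto(a,a^2-b)$.

The density of $Q_1$ against $\pi\otimes\pi$ counts the nonvertical lines through both points. It is $p$ on the diagonal, $1$ when $x\ne x'$, and $0$ otherwise. So $I(Q_1)=(\log p)/p$.

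Under $Q_2$, the second line is the first line or its image, with equal probability. At points $(x,y)$ and $(x',y')$ with $x\ne x'$, the density is

$$
\tfrac12+\tfrac12\#\{a:a^2+a(x+x')=y+y'\}=1+\tfrac12\chi\big((x+x')^2+4(y+y')\big),
$$

where $\chi$ is the quadratic character. Under $\pi\otimes\pi$, its argument is uniform given $x,x'$. Therefore

$$
I(Q_2)\ge\Big(1-\frac1p\Big)^2\,\frac{\phi(1/2)+\phi(-1/2)}2\ge0.13\Big(1-\frac1p\Big)^2.
$$

Thus $I(Q_2)/I(Q_1)\ge(0.26-o(1))\sqrt n/\log n$, and Lemma 1 finishes the proof. ∎
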